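\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\Risk}{\mathcal R}
\newcommand{\Pa}{\mathrm{Pa}}
\newcommand{\Span}{\operatorname{span}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\reff}{r_{\mathrm{eff}}}
\newcommand{\tX}{\widetilde X}
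\newcommand{\tx}{\widetilde x}
\newcommand{\ty}{\widetilde y}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Networked Information Aggregation with\\ Logarithmically Many Sketch Rows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the model of \citet{kearns}, each agent in a directed acyclic graph runs
ordinary least squares on its own features and its parents' predictions.
\citet{sketch} show that the agents can work on one shared sketch, as long as
its number of rows $k$ exceeds the number of features $d$. We ask what the same
protocol can do when $k<d$, where many predictors fit the sketch exactly and no
agent regularizes.
First, we characterize the interpolators that a graph can select. Every
interpolation rule that is a rational function of the protocol's invariants is
realized exactly, on almost all data, by a fixed network with at most two
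parents and one feature per agent. The size of the network is polynomial in $d$
and in the circuit size of the rule.
Second, we deduce that wiring alone can regularize as well as the Lasso. When
the features have effective rank at least of order $\eps^{-4}\log d$, one
network of polynomial size has excess risk $O(\eps)$ against the
$\ell_1$-bounded benchmark with $k=O(\eps^{-2}\log d)$ rows and $O(k^2)$
samples. Earlier guarantees for the protocol need $\Omega(d)$ of both. The
second parent is essential: a path of polynomially many single-feature agents
needs $k=\Omega(d/\log d)$, even for independent features.
\end{abstract}

\section{Introduction}

When the columns of a data set belong to different parties, a simple way to
combine them is to pass predictions. Each party regresses the label on what it
sees and hands its fitted values to the next. \citet{kearns} formalize this
process on directed acyclic graphs and show that a deep enough network competes
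with the best $\ell_1$-bounded linear predictor on all $d$ features.

\citet{sketch} give a version with short messages. All agents multiply their
$m$-row columns by one public $k\times m$ Gaussian matrix and run least squares
on the compressed columns. Their analysis embeds the span of all the columns,
so it requires $k=\Omega(d)$. Their statistical term is
$\widetilde O(d/\sqrt m)$.

The benchmark does not call for this many rows. A centralized learner competes
with an $\ell_1$-ball using $O(\log d)$ rows, by adding a penalty. The agents,
however, have no penalty, threshold, or step size. They cannot even decline a
useless feature, since the sketched loss never increases along an edge and every
spurious correlation is fitted as soon as it is seen. For $k<d$ the sketch
typically has infinitely many exact fits, most of which predict badly. The only
thing left to choose is the graph. This suggests a question: \emph{which exact
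fit does a network select, and can the graph be chosen so that this fit
generalizes?}

\paragraph{Interpolation analysis.}
We first describe all possible selections. Least-squares agents are blind to
certain transformations of the data, and they depend rationally on what
remains, which is a normalized Gram matrix $G$. Theorem~\ref{thm:universal}
shows that there is no other restriction. If an arithmetic circuit of size $L$
computes an interpolator from $G$, then a fixed network of $\poly(d,L)$ agents
outputs exactly that interpolator on almost all data. Each agent has at most two
parents and observes at most one feature. The proof shows that repeated
two-input regressions can add, multiply, and divide, can carry the results from
one feature to the next, and can turn the results back into regression
coefficients.

\paragraph{Logarithmic sketches.}
We then apply this to a rule that generalizes. Theorem~\ref{thm:main} gives one
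network of polynomial size, independent of the distribution, on which the
unmodified shared-sketch protocol has excess risk $O(\eps)$ with
\[
  k=O(\eps^{-2}\log d),\qquad m=O(k^2).
\]
We assume bounded data with a density. In place of a lower bound on the
smallest covariance eigenvalue, we need effective rank $\Omega(k/\eps^2)$. This
condition can always be met by letting some agents observe pure noise
(Corollary~\ref{cor:noise}).

Our guarantee is for a designed network, whereas that of \citet{sketch} holds
on every sufficiently long path that keeps covering the features. Some design is
unavoidable. By Theorem~\ref{thm:path}, every path of $D$ single-feature agents
needs $k=\Omega(d/\log(dD))$. At polynomial size, a second parent therefore
reduces the required sketch dimension exponentially.

Section~\ref{sec:prelim} sets up the protocol and its geometry.
Section~\ref{sec:interp} proves the characterization, and
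Section~\ref{sec:log} proves the risk bound and compares it with paths.
Supporting proofs are in the appendices.

\subsection{Related Work}

Population rates on paths were studied by \citet{kearns} and sharpened by
\citet{pal} and \citet{rates}. The finite-sample and sketching bounds that we
improve on are those of \citet{sketch}.

The closest work in technique is \citet{networks}. They design two-parent
networks that output the least-squares predictor on all features. Run on a
sketch with $k<d$, such a network interpolates, but their theorem does not
determine the coefficients and hence says nothing about the risk. We borrow
three ideas from that paper. Predictions can be viewed as points, so that a
two-input regression drops a perpendicular from the origin to a line. In a
plane, this operation can be analyzed with complex multiplication. Data with
algebraically independent entries can stand in for generic data. Their planar
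construction evaluates certain expressions in one complex parameter in order to
reach the origin. Ours carries out arbitrary field arithmetic, reaches any
computed direction, and passes numbers between planes. Simulating arithmetic by
geometric constructions goes back to von Staudt.

Sketches with logarithmically many rows are known to suffice for a centralized
learner with an explicit $\ell_1$ constraint \citep{pilanci}. Sparse recovery
without a penalty is known for gradient descent on reparameterized linear
models \citep{vaskevicius,woodworth}. There the bias is tuned through the
initialization and the optimization schedule. Our agents solve their problems
exactly and have nothing to tune.

The interpolator in Section~\ref{sec:log} follows the hybrid scheme of
\citet{muthukumar}: fit a regularized predictor, then interpolate its residual
with small Euclidean norm. Large effective rank makes the second step harmless,
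as in \citet{bartlett}. We compute the first step with the standard variational
formula for the squared $\ell_1$-norm \citep[see][]{micchelli} and
multiplicative weights \citep{arora}. The new point is that a fixed graph of
ordinary regressions can produce such an estimator.

\section{Preliminaries}
\label{sec:prelim}

Examples $(x,y)\in\R^d\times\R$ are drawn from a distribution $\cD$, and
$\Risk(\beta):=\E(\beta^\top x-y)^2$. An i.i.d.\ sample of size $m$ gives a
matrix $X\in\R^{m\times d}$ and a label vector $\mathbf y\in\R^m$. The standard
basis of $\R^d$ is $e_1,\ldots,e_d$. Constants in $O(\cdot)$ and $\poly(\cdot)$
are universal.

\subsection{Network and shared-sketch protocol}

A \emph{network} is a directed acyclic graph of agents, with a possibly empty
feature set $S_i\subseteq[d]$ for each agent $i$ and a designated output agent.
In a \emph{$b$-parent network}, $|\Pa(i)|\le b$ and $|S_i|\le1$ for all $i$,
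where $\Pa(i)$ is the set of parents of $i$.

A \emph{table} is a pair $(\tX,\ty)\in\R^{k\times d}\times\R^k$. We write
$\tx_\ell$ for the columns of $\tX$. On a table, agent $i$ obtains the
coefficient vector $\beta_i$ that minimizes $\norm{\tX\beta-\ty}^2$ over
\[
  \beta\in\Span\bigl(\{e_\ell:\ell\in S_i\}\cup\{\beta_j:j\in\Pa(i)\}\bigr),
\]
and it sends $\tX\beta_i\in\R^k$. This regression uses only $\ty$, the agent's
own columns, and its parents' messages. The output agent's vector is
$\beta_\out$. The \emph{shared-sketch protocol} of \citet{sketch} uses the table
$(SX,S\mathbf y)/\sqrt m$, where $S\in\R^{k\times m}$ has i.i.d.\ $N(0,1/k)$
entries and is independent of the sample. The \emph{full-message protocol} is
the case $k=m$ and $S=I$.

\subsection{Positions of agents}

Suppose $\ip{\tx_\ell}{\ty}\ne0$ for all $\ell$. For $w\in\R^d$, define
\[
  p_\ell:=\frac{\norm{\ty}^2}{\ip{\tx_\ell}{\ty}}\,\tx_\ell-\ty\in\ty^\perp,
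  \qquad
  \pi(w):=\sum_\ell w_\ell p_\ell,
  \qquad
  \beta(w)_\ell:=\frac{\norm{\ty}^2}{\ip{\tx_\ell}{\ty}}\,w_\ell .
\]
Then $\tX\beta(w)=(\sum_\ell w_\ell)\ty+\pi(w)$. Let
$\cA:=\{w:\sum_\ell w_\ell=1\}$. The vector $\beta(w)$ interpolates the table
exactly when $w\in\cA$ and $\pi(w)=0$. We say that agent $i$ is \emph{at}
$w\in\cA$ if
\[
  \beta_i=\frac{\norm{\ty}^2}{\norm{\ty}^2+\norm{\pi(w)}^2}\,\beta(w).
\]
If $\pi$ is injective on an affine subspace $\Pi\subseteq\cA$, the
\emph{center} of $\Pi$ is the unique minimizer of $\norm{\pi(\cdot)}$ on $\Pi$.
The next lemma is a coefficient-level form of the prediction map of
\citet{networks}.

\begin{lemma}[Agents move to the center]
\label{lem:center}
Let $\Pi$ be the affine hull of $\{e_\ell:\ell\in S_i\}$ and the positions of
the parents of $i$, and suppose it is nonempty. Then $\beta_i$ is unique if and
only if $\pi$ is injective on $\Pi$. In that case agent $i$ is at the center of
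$\Pi$.
\end{lemma}

\begin{proof}
The feasible vectors are $\beta(w)$ with $w\in\Span\Pi$. Such a vector lies in
$\ker\tX$ exactly when $\sum_\ell w_\ell=0$ and $\pi(w)=0$. This proves the
first claim. If $\sum_\ell w_\ell=0$, the loss is at least $\norm{\ty}^2$. Every
other feasible vector is $c\beta(w)$ with $w\in\Pi$, and its loss is
$(1-c)^2\norm{\ty}^2+c^2\norm{\pi(w)}^2$. The best $c$ is the factor displayed
above. The resulting loss is below $\norm{\ty}^2$ and strictly increasing in
$\norm{\pi(w)}$.
\end{proof}

\subsection{All-columns benchmark}

As in \citet{sketch}, the benchmark $\beta_A^*$ minimizes $\Risk(\beta)$ over
$\norm{\beta}_1\le A$.

\begin{assumption}[Density and boundedness]
\label{ass:data}
The pair $(x,y)$ has a density. Almost surely, $\norm{x}_\infty\le X_{\max}$ and
$|y|\le Y_{\max}$. For some $B\ge1$, almost surely,
$|x_\ell|\le B\norm{x_\ell}_{L^2}$ for all $\ell$ and $|y|\le B\norm{y}_{L^2}$.
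\end{assumption}

Let $\Sigma$ be the second-moment matrix of the normalized features
$x_\ell/\norm{x_\ell}_{L^2}$. The \emph{effective rank} is
$\reff:=d/\norm{\Sigma}_\op\in[1,d]$. Orthogonal features have $\reff=d$.

\section{Interpolation analysis}
\label{sec:interp}

This section determines which interpolators a network can output. We first
define the admissible rules. We then state two lemmas on storing and updating
numbers inside a network, both proved in Appendix~\ref{app:interp}, and combine
them into the main theorem. Throughout, $4\le k\le d-2$. Set
\[
  \nu:=\norm{p_1-p_2}^2,\qquad G_{j\ell}:=\ip{p_j}{p_\ell}/\nu .
\]

\begin{definition}[Rational interpolation rule]
A \emph{rational interpolation rule of size $L$} is a circuit with $L$ gates
from $\{+,-,\times,\div\}$, whose inputs are $1$ and the entries of $G$. On
almost every table it must avoid division by zero and return $w\in\cA$ with
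$\pi(w)=0$.
\end{definition}

Call a table \emph{generic} if its entries are algebraically independent over
$\mathbb Q$. Almost every table is generic. A rational function over $\mathbb Q$
that vanishes at one generic table vanishes at all of them. We may therefore
design the network while looking at a single generic table of our choice.

On a generic table, any $k-1$ of the $p_\ell$ are linearly independent and any
$k$ are affinely independent. We store numbers as ratios among agents on a line.

\begin{definition}[Tape]
\label{def:tape}
A \emph{tape} consists of a line $\Lambda\subset\cA$, a \emph{marked point}
$v\in\Lambda$, and a finite list of real numbers, with the following properties.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item The map $\pi$ is injective on $\Span\Lambda$, and the center $o$ of
$\Lambda$ satisfies $\norm{\pi(o)}<\min_\ell\norm{p_\ell}$.
\item There are agents at $o$ and at an \emph{anchor}
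$a\in\Lambda\setminus\{o\}$. Define $\rho$ by $v=o+\rho(a-o)$, and let
$\kappa:=\norm{\pi(a-o)}^2/\nu$.
\item Each number $c$ in the list, and each $c\in\{3,\rho,\kappa\}$, is
\emph{written} on $\Lambda$. This means that, for some
$z\in\Lambda\setminus\{o\}$ and $\tau\ne0$, there are agents at
\[
  o+\frac{z-o}{1+t^2},\qquad t\in\{0,\ \tau,\ \tau(c+1),\ \tau(c-1)\}.
\]
\end{enumerate}
\end{definition}

No agent needs to be at $v$. This lets the marked point move to predictors with
large sketched loss, although the loss never increases along an edge. Writing
the number $3$ only ensures that five distinct points of $\Lambda$ are occupied.

\begin{lemma}[Initial tape]
\label{lem:init}
There is a generic table on which some two-parent network of constant size
produces a tape with marked point $e_1$ and an empty list.
\end{lemma}

\begin{lemma}[Moving a tape]
\label{lem:move}
On a generic table, take a tape with marked point $v$ and $n$ numbers, and let
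$j$ satisfy $p_j\notin\R\pi(v)$. Suppose a circuit of size $L$ computes a new
list and a number $\mu$ from $1$, the old list, and the two numbers
\begin{equation}
\label{eq:measure}
  \norm{\pi(v)-p_j}^2/\nu,\qquad
  \bigl(\norm{\pi(v)}^2-\norm{p_j}^2\bigr)/\nu .
\end{equation}
Then $\poly(n+L)$ more agents, each with at most two parents and one feature,
produce a tape with the new list and the marked point $(1-\mu)v+\mu e_j$.
\end{lemma}

\begin{theorem}[Networks realize all rational interpolation rules]
\label{thm:universal}
Let $4\le k\le d-2$. For every rational interpolation rule $w$ of size $L$,
there is a two-parent network with $\poly(d,L)$ agents such that, on almost every
table, all agents have unique coefficient vectors and $\beta_\out=\beta(w)$.

Conversely, suppose a network has unique coefficient vectors and an
interpolating output on almost every table. Then $\beta_\out=\beta(w)$ almost
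everywhere for some rational interpolation rule $w$.
\end{theorem}

The conclusion concerns the whole coefficient vector, including its component in
$\ker\tX$. That component has no effect on the output message, but it does
affect the risk. In the proof, the tape first visits every pair of features and
records $G$. It then evaluates the rule. Finally, the marked point collects the
prescribed coefficients one at a time.

\begin{proof}
Fix the table and the tape of Lemma~\ref{lem:init}.

\emph{Recording $G$.} Take a sequence of $O(d^2)$ indices that starts and ends
with $1$, has distinct consecutive entries, and contains every pair of indices
consecutively. Follow it using Lemma~\ref{lem:move} with $\mu=1$, appending the
numbers \eqref{eq:measure} to the list each time. The moves are allowed because
no two of the $p_\ell$ are parallel. In the last move, the circuit has access to
$\norm{p_j-p_\ell}^2/\nu$ and $(\norm{p_j}^2-\norm{p_\ell}^2)/\nu$ for all
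$j,\ell$. Polarization gives
\[
  \ip{p_j-p_1}{p_\ell-p_1}/\nu
  \qquad\text{and}\qquad
  \ip{p_1}{p_j-p_1}/\nu .
\]
The vectors $p_j-p_1$ for $2\le j\le k$ form a basis of $\ty^\perp$. Solving one
linear system therefore gives $\norm{p_1}^2/\nu$, and hence all of $G$. In the
same move we evaluate the rule. The result is a tape with marked point $e_1$ and
list $w_1,\ldots,w_d$.

\emph{Collecting the coefficients.} For an integer $c\in[1,2d]$, let
\[
  n_j:=c+\sum_{\ell=2}^j w_\ell,\qquad
  v_j:=\frac1{n_j}\Bigl(ce_1+\sum_{\ell=2}^j w_\ell e_\ell\Bigr).
\]
We need $n_j\ne0$ for $2\le j\le d$, and $p_{j+1}\notin\R\pi(v_j)$ for
$1\le j<d$. Since $p_1$ and $p_{j+1}$ are linearly independent, each of these
$2d-2$ conditions excludes at most one $c$. Fix a remaining value. We have
$v_1=e_1$, and Lemma~\ref{lem:move} with $\mu=w_{j+1}/n_{j+1}$ moves the marked
point from $v_j$ to $v_{j+1}$. We end with a tape on a line $\Lambda\ni v_d$.

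\emph{The output agent.} This agent observes feature $1$, and its parents are at
the center and the anchor of $\Lambda$. The affine hull $\Pi$ of its inputs has
dimension at most two and contains
\[
  w=n_dv_d+(w_1-c)e_1 .
\]
So $\pi(\Pi)$ contains $\pi(w)=0$. It also contains the line $\pi(\Lambda)$,
which misses $0$ by Definition~\ref{def:tape}(i). Thus $\pi(\Pi)$ is a plane,
$\pi$ is injective on $\Pi$, and $w$ is the center of $\Pi$.
Lemma~\ref{lem:center} gives $\beta_\out=\beta(w)$. There were $O(d^2)$ moves
with lists of length $O(d^2)$, so the network has $\poly(d,L)$ agents.

\emph{Other tables.} On the fixed table, every agent in the construction has
linearly independent input columns. By Cramer's rule and induction, its input
Gram determinant and its coefficient vector are rational functions of the table
over $\mathbb Q$. The determinants are therefore nonzero, and
$\beta_\out=\beta(w)$, on every generic table.

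For the converse, fix a generic table on which the hypothesis holds, and discard
agents that no feature reaches. By Lemma~\ref{lem:center}, each position is
obtained from an affine basis of the agent's inputs by solving a nonsingular
linear system. The entries of this system are polynomials in $G$ and in earlier
positions. This gives a circuit for the output position $w$, and $\pi(w)=0$.
These facts again transfer to every generic table.
\end{proof}

\section{Logarithmic sketches}
\label{sec:log}

By Theorem~\ref{thm:universal}, it suffices to find a small rational
interpolation rule with low risk. Rescaling a feature or the label leaves $G$
unchanged and rescales $\beta(w)$ accordingly. In the two lemmas below we
therefore assume $\norm{x_\ell}_{L^2}=\norm{y}_{L^2}=1$. Both are proved in
Appendix~\ref{app:log}.

\subsection{Good tables}

A subspace embedding is impossible with $k<d$ rows when the columns are linearly
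independent. We use the following conditions instead.

\begin{definition}[Good table]
A table is \emph{$\eps$-good} if
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item every entry of the Gram matrix of $\tx_1,\ldots,\tx_d,\ty$ is within
$\eps$ of the corresponding second moment of $(x,y)$;
\item $\norm{\frac kd\tX\tX^\top-I_k}_\op\le\eps$;
\item $\ip{\tx_\ell}{\ty}^2\ge e^{-k}\norm{\tx_\ell}^2\norm{\ty}^2$ for every
$\ell$.
\end{enumerate}
\end{definition}

\begin{lemma}[Gaussian sketches give good tables]
\label{lem:good}
There is a universal constant $C_0$ with the following property. Let
$0<\eps\le1/C_0$ and $0<\delta<1/2$. Suppose Assumption~\ref{ass:data} holds and
\[
  k\ge C_0\eps^{-2}\log(d/\delta),\qquad
  \reff\ge C_0k/\eps^2,\qquad
  m\ge B^4k^2 .
\]
Then the sketched table has a density and is $\eps$-good with probability at
least $1-\delta$.
\end{lemma}

\begin{lemma}[A rule that generalizes]
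\label{lem:rule}
For $\eps$ below a universal constant, there is a rational interpolation rule
$w$ of size $\poly(d,1/\eps)$, depending only on $d,k,\eps$, with the following
property. If $\reff\ge k/\eps^2$ and the table is generic and $\eps$-good, then
\[
  \Risk(\beta(w))\le\Risk(\beta)+O(\eps)\bigl(1+\norm{\beta}_1^2\bigr)
  \qquad\text{for all }\beta\in\R^d .
\]
\end{lemma}

\subsection{Main guarantees for two-parent networks}

\begin{theorem}[Shared-sketch protocol with logarithmically many rows]
\label{thm:main}
There is a universal constant $C$ with the following property. Let
$0<\eps\le1/C$, $0<\delta<1/2$, and
\[
  C\eps^{-2}\log(d/\delta)\le k\le\eps^2d/C .
\]
There is a two-parent network with $\poly(d)$ agents, depending only on
$d,k,\eps$, such that the following holds for every $\cD$ satisfying
Assumption~\ref{ass:data} with $\reff\ge Ck/\eps^2$ and every $m\ge B^4k^2$.
With probability at least $1-\delta$, the output of the shared-sketch protocol
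satisfies
\[
  \Risk(\beta_\out)\le\Risk(\beta_A^*)
  +C\eps\bigl(Y_{\max}^2+A^2X_{\max}^2\bigr)
  \qquad\text{for all }A>0 .
\]
\end{theorem}

For fixed $\eps$, $\delta$, and $B$, the sketch dimension and the required
effective rank are $O(\log d)$, and the sample size is $O(\log^2d)$. The network
does not need to know $A$.

\begin{proof}
Apply Theorem~\ref{thm:universal} to the rule of Lemma~\ref{lem:rule}. The size
is $\poly(d)$ because $1/\eps\le d$. By Lemma~\ref{lem:good}, with probability
at least $1-\delta$ we have $\beta_\out=\beta(w)$, and the normalized table is
generic and $\eps$-good. In the original units, Lemma~\ref{lem:rule} then gives
\begin{equation}
\label{eq:oracle}
  \Risk(\beta_\out)\le\Risk(\beta)+O(\eps)\Bigl(\norm{y}_{L^2}^2
  +\bigl(\textstyle\sum_\ell|\beta_\ell|\norm{x_\ell}_{L^2}\bigr)^2\Bigr)
  \qquad\text{for all }\beta .
\end{equation}
Take $\beta=\beta_A^*$.
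\end{proof}

\begin{corollary}[No covariance condition]
\label{cor:noise}
Suppose agents may also observe extra features that are uniform on $[-1,1]$ and
independent of each other and of $(x,y)$. Then the risk bound of
Theorem~\ref{thm:main} holds for every $\cD$ satisfying
Assumption~\ref{ass:data}, with $k=O(\eps^{-2}\log(d/(\eps\delta)))$,
$m\ge9B^4k^2$, and $\poly(d,k)$ agents.
\end{corollary}

\begin{proof}
Add $d'=\lceil Cdk/\eps^2\rceil$ such features. The enlarged matrix $\Sigma$ is
block diagonal with norm at most $d$, so its effective rank is at least
$Ck/\eps^2$. The constant $B$ becomes at most $\sqrt3B$. Some $k$ of the stated
order satisfies $k\ge C\eps^{-2}\log((d+d')/\delta)$.
\end{proof}

\begin{corollary}[Full-message protocol]
\label{cor:full}
Let $(x,y)$ be a nondegenerate centered Gaussian vector with
$\reff\ge Ck/\eps^2$. Run the full-message protocol with $m=k$ samples on the
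network of Theorem~\ref{thm:main}. Then \eqref{eq:oracle} holds with probability
at least $1-\delta$.
\end{corollary}

\begin{proof}
The table has a density and i.i.d.\ Gaussian rows. The part of the proof of
Lemma~\ref{lem:good} that concerns the sketch applies, with population moments
in place of sample moments. The rest is unchanged.
\end{proof}

For isotropic features and $d\ge m^2$, Corollary~\ref{cor:full} gives excess
risk $O(\sqrt{\log d/m})$ at constant radius, noise level, and confidence. This
is the minimax rate over an $\ell_1$-ball for any centralized estimator
\citep{raskutti}.

\subsection{Comparison with paths}

In a one-parent network, the ancestors of the output agent form a path. The next
theorem, proved in Appendix~\ref{app:path}, allows any order of the features and
any number of repetitions.

\begin{theorem}[Paths need nearly $d$ rows]
\label{thm:path}
There is a universal constant $C$ with the following property. Fix a one-parent
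network whose output path has $D$ agents, and let $d\ge2$,
\[
  2\le k\le\frac{d}{C\log(dD)},\qquad m\ge Ck .
\]
Let $x_1,\ldots,x_d,\xi$ be independent and uniform on $[-\sqrt3,\sqrt3]$. There
is an index $j$ such that, for $y=x_j+\xi$ and $A=1$, the shared-sketch protocol
has $\Risk(\beta_\out)\ge\Risk(\beta_A^*)+1/4$ with probability at least $0.9$.
\end{theorem}

These distributions satisfy Assumption~\ref{ass:data} with $B=\sqrt6$ and
$\reff=d$. For small constant excess risk on them, networks of polynomial size
need $\Omega(d/\log d)$ rows with one parent and only $O(\log d)$ rows with two.
In particular, the linear sketch dimension of \citet{sketch} is optimal for such
paths up to a logarithmic factor.

Our construction uses exact real arithmetic, as the model does. It bounds the
number of rows and samples, and it does not bound the number of bits per entry.
The polynomial size bound is also large. We leave open whether a small network
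that tolerates rounding can achieve the same sketch dimension.

\appendix

\section{Deferred proofs for the interpolation analysis}
\label{app:interp}

This appendix proves Lemmas~\ref{lem:init} and~\ref{lem:move}. The first three
subsections take place in a single plane. All choices in the constructions may
depend on the fixed table.

\subsection{Planar identities}

Let $\Pi\subset\cA$ be a plane on which $\pi$ is injective, with center $o$ and
metric $\norm{\pi(a-b)}$. For $a\in\Pi$,
\begin{equation}
\label{eq:pyth}
  \norm{\pi(a)}^2=\norm{\pi(o)}^2+\norm{\pi(a-o)}^2 .
\end{equation}
Identify $\Pi$ isometrically with $\mathbb C$, with $o$ at $0$. By
Lemma~\ref{lem:center}, an agent with no feature and with parents at $a\ne b$ is
at
\[
  F(a,b):=\text{the point of the line $ab$ nearest to }0 .
\]
Adding such an agent is a \emph{step}. We begin with a finite set of occupied
\emph{starting points}. A point is \emph{constructed} if it is a starting point
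or the result of a step made so far.

For real $s\ne0$, let
\[
  g(s):=\frac{s}{s-\ii}=\frac{s^2+\ii s}{1+s^2}.
\]
This parameterizes the circle with diameter $[0,1]$, without $0$ and $1$. We have
$g(-s)=\overline{g(s)}$, $|g(s)|^2=s^2/(1+s^2)$, and $\cot\arg g(s)=s$. We use
two elementary identities. First, for $z\ne0$ and $s\ne s'$,
\begin{equation}
\label{eq:product}
  F\bigl(zg(s),zg(s')\bigr)=zg(s)g(s').
\end{equation}
Indeed, if $u$ is the right side, the two inputs are $u(1-\ii/s')$ and
$u(1-\ii/s)$, and the line through them is perpendicular to $\R u$ at $u$.
Second, for $z\ne0$, $a\ne z$, and $\zeta:=a/z-1$,
\begin{equation}
\label{eq:foot}
  F(z,a)=
  \begin{cases}
    0&\text{if }\im\zeta=0,\\
    z&\text{if }\re\zeta=0,\\
    zg(s)\text{ with }s=-\im\zeta/\re\zeta&\text{otherwise.}
  \end{cases}
\end{equation}
In the last case $\zeta$ is a real multiple of $1-\ii s$. So is
$g(s)-1=-(1-\ii s)/(1+s^2)$, while $g(s)=\ii s(1-\ii s)/(1+s^2)$ is
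perpendicular to it.

A constructed point $z\ne0$ \emph{holds} a finite set
$T\subset\R\setminus\{0\}$ if $zg(s)$ is constructed for every $s\in T$. If $z$
holds $T\cup\{s_0\}$ with $s_0\notin T$, then by \eqref{eq:product} the point
$zg(s_0)$ holds $T$ after $|T|$ steps. We call this \emph{transport along
$s_0$}. The configuration is \emph{rich} if some point holds two numbers with
different absolute values. We assume richness in
Lemmas~\ref{lem:spare}--\ref{lem:aim}.

\begin{lemma}[Spare numbers]
\label{lem:spare}
Any constructed $z\ne0$ can be made to hold $n$ distinct numbers in $O(n)$ steps.
\end{lemma}

\begin{proof}
Let $z_0$ hold $a,b$ with $|a|>|b|$, and construct $u=z_0g(a)g(b)$. The ratio
$u/z_0$ is not real, since $a+b\ne0$. Also
$|F(z_0,u)|\le|u|<|z_0g(b)|$. By \eqref{eq:foot}, $F(z_0,u)=z_0g(c)$ with
$0<|c|<|b|$. Repeat with $(b,c)$ until there are $2n+5$ distinct constructed
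points on one circle. They determine at least $n+2$ distinct lines through $z$.
At most two of these lines fall under the first two cases of \eqref{eq:foot},
and the others give distinct numbers.
\end{proof}

\begin{lemma}[Gathering]
\label{lem:gather}
If $z$ holds $T$ and $z'$ holds $T'$, then after $O(1+|T|+|T'|)$ steps some point
holds $T\cup T'$.
\end{lemma}

\begin{proof}
After transporting $T$ along a suitable spare number, we may assume
$z\notin z'g(T')$. The set $W:=\{0\}\cup zg(T)\cup z'g(T')$ then misses $z$. Each
line from $z$ to a point of $W$ meets the circle with diameter $[0,z']$ at most
twice. So there is a spare number $s_0\notin T'$ at $z'$ such that
$u:=z'g(s_0)$ differs from $z$ and the line $zu$ misses $W$. Transport $T'$ to
$u$, and construct $f:=F(z,u)\ne0$.

Either $f=z$, or $f=zg(\alpha)$ with $\alpha\notin T$. In both cases $f$ can be
made to hold $T$. Likewise $f=u$ or $f=ug(\alpha')$. If $\alpha'\in T'$, then by
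\eqref{eq:product} the line through $u$ and $f$ contains $z'g(\alpha')\in W$.
This is the line $zu$, a contradiction. So $f$ can also be made to hold $T'$.
\end{proof}

\subsection{Arithmetic}

A nonzero real number is \emph{known} if some constructed point holds it. Fix a
known number $\sigma$. A real number $c$ is \emph{computed} if $c=0$ or
$\sigma c$ is known.

\begin{lemma}[Field operations]
\label{lem:field}
The number $1$ is computed, and $\sigma^2$ can be computed in $O(1)$ steps. The
sum, difference, product, and quotient (with nonzero divisor) of two computed
numbers can be computed in $O(1)$ steps.
\end{lemma}

\begin{proof}
Every assertion below costs $O(1)$ steps. By Lemma~\ref{lem:spare}, we can pick
auxiliary known numbers that avoid any bounded number of values.

Gather distinct known numbers $a,b$ at a point $z$, construct $u=zg(a)g(b)$, and
apply \eqref{eq:foot} to $F(u,z)$. Since $z/u-1=-(1+\ii(a+b))/(ab)$, the number
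\begin{equation}
\label{eq:two}
  -(a+b)
\end{equation}
becomes known, provided it is nonzero. For three distinct known numbers and
$u=zg(a)g(b)g(c)$, we have
$abc\,(z/u-1)=-(a+b+c)+\ii(1-ab-bc-ca)$. Hence
\begin{equation}
\label{eq:three}
  \frac{1-ab-bc-ca}{a+b+c}
\end{equation}
becomes known, provided its numerator and denominator are nonzero. Call a number
\emph{stored} if it is a difference of two known numbers.

\emph{Translation.} Let $s$ be known and $\alpha=a-b$ be stored, with
$s+\alpha\ne0$. Take an auxiliary known $r$. Starting from $s$, apply
\eqref{eq:two} with $r,b,a,r$ in turn. This gives
\[
  -s-r,\qquad s+r-b,\qquad -s-r+b-a,\qquad s+\alpha .
\]
The distinctness and nonvanishing conditions exclude at most seven values of
$r$. So $s+\alpha$ becomes known. Translating an auxiliary number twice shows
that sums of stored numbers can be stored. Negatives of stored numbers are stored
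by definition.

\emph{Multiplication.} Let $\alpha,\alpha',h$ be stored, with $h\ne0$. For known
$a,b$, obtain $c=h-a-b$ from \eqref{eq:two} and a translation. Then
\eqref{eq:three} yields
\[
  Q(a,b):=\frac{1+a^2+ab+b^2}{h}-a-b .
\]
Do the same for the three translated pairs that appear in
\[
  Q(a+\alpha,b+\alpha')-Q(a+\alpha,b)-Q(a,b+\alpha')+Q(a,b)
  =\frac{\alpha\alpha'}{h}.
\]
The side conditions say that a bounded number of nonzero polynomials in $(a,b)$,
each of degree at most two, do not vanish. A large enough constant-size grid of
auxiliary numbers contains such a pair. So $\alpha\alpha'/h$ can be stored.

\emph{Known and stored numbers agree.} If $s$ is known, then with auxiliary
$a,b$ we can store
\[
  3s=(s-a)+(s-b)+\bigl(s-(-(a+b))\bigr),
\]
and then $s=(3s)(3s)/(9s)$. Conversely, a nonzero stored $\alpha$ becomes known
by translating a known $s$ by $\alpha-s$.

Sums and differences of computed numbers now follow. Products and quotients
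follow from $\sigma cc'=(\sigma c)(\sigma c')/\sigma$ and
$\sigma c/c'=(\sigma c)\sigma/(\sigma c')$. Finally, with $h=\sigma$ we can store
\[
  1/\sigma=Q(a,b)+a+b-(a^2+ab+b^2)/\sigma .
\]
This computes $\sigma^{-2}$, and hence $\sigma^2$.
\end{proof}

\subsection{Reading points and reaching lines}

Fix a constructed point $z_0\ne0$. The \emph{coordinates} of the point
$z_0(\xi+\ii\sigma\eta)$ are $(\xi,\eta)$. Given $\sigma^2$, each of the
following takes $O(1)$ arithmetic operations on coordinates: multiplying or
dividing numbers of the form $\xi+\ii\sigma\eta$, evaluating $F$, intersecting
two lines, and evaluating $|a-b|^2/|z_0|^2$. The same holds for passing between
$s/\sigma$ and $g(s)=\xi+\ii\sigma\eta$, since
\[
  \xi=\frac{s^2}{1+s^2},\qquad
  \eta=\frac{s/\sigma}{1+s^2},\qquad
  \frac s\sigma=\frac{\xi}{\sigma^2\eta}.
\]

\begin{lemma}[Reading]
\label{lem:read}
The coordinates of any constructed point $a$ can be computed in $O(1)$ steps.
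\end{lemma}

\begin{proof}
Make $z_0$ hold two numbers $s_1,s_2$. The points $z_0,z_0g(s_1),z_0g(s_2)$ form
a triangle, and their coordinates can be computed. Some side $zz'$ of the
triangle spans a line that misses $a$. Construct $F(z,a)$. By \eqref{eq:foot},
the line $za$ has direction $z$, $\ii\sigma z$, or $z(1-\ii s)$ with $s$ known.
The same holds for the line $z'a$. These two lines are distinct, and we compute
their intersection.
\end{proof}

Next we turn numbers back into points. There is an apparent circularity here.
To reach a line from a point we must compute an angle, but that computation moves
us to a new point and changes the angle. We avoid this by repeating the
computation in mirror image, which returns us to a fixed axis.

\begin{lemma}[Reaching a line]
\label{lem:aim}
Let $n$ be the number of starting points plus the number of steps made so far.
Let $q\ne0$ have computed coordinates, and let $T$ be a set of known numbers.
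After $\poly(n)$ more steps, some point of the line $\R q$ holds $T$.
\end{lemma}

\begin{proof}
Note that $|T|\le n^2$. Read the coordinates of all starting points. Let $T_0$
consist of the numbers $\pm\sigma c$, where $c$ ranges over $1$, $2$, and the
nonzero coordinates just read. Gather $T_0$ at a point $z_1$. The set
\[
  Z:=\{z_1\}\cup z_1g(T_0)
\]
is rich and is symmetric under reflection in the axis $\R z_1$.

Replay all steps made so far in coordinates. This gives a circuit of size
$\poly(n)$ whose inputs are $1$, $\sigma^2$, and the starting coordinates. It
outputs the coordinates of every constructed point, including $z_1$. It
therefore also outputs every computed number, including $s/\sigma$ for $s\in T$
and the coordinates of $q$.

Choose distinct nonzero $\theta_1,\theta_2\notin T$ with
$z_1g(\theta_1)g(\theta_2)\in\R q$, as follows. Take $\theta_1=j\sigma$ for a
positive integer $j$, write $q/(z_1g(\theta_1))=\xi+\ii\sigma\eta$, and set
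$\theta_2=\xi/(\sigma\eta)$. Since $\arg g$ is injective modulo $\pi$, at most
$2|T|+4$ values of $j$ fail. Extend the circuit to output $\theta_1/\sigma$ and
$\theta_2/\sigma$.

Now treat $Z$ alone as the starting set, with the same $\sigma$. Evaluate the
circuit by Lemma~\ref{lem:field}, and gather $T':=T\cup\{\theta_1,\theta_2\}$ at
a point $z$. After transport along a suitable spare number, $z/z_1$ is neither
real nor purely imaginary, and the unique $\alpha$ with $zg(\alpha)\in\R z_1$
lies outside $T'$. These requirements exclude at most $|T'|+2$ arguments modulo
$\pi$.

The point $z$ was constructed from $Z$ alone. The set $Z$ is symmetric, and $F$
commutes with the reflection. So the mirror image $z^*$ of $z$ can be constructed
in the same number of steps. The point $F(z,z^*)$ is the projection of $z$ onto
the axis, and by \eqref{eq:foot} it equals $zg(\alpha)$. Transporting along
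$\alpha$, $\theta_1$, and $\theta_2$ gives a point of $\R q$ that holds $T$.
\end{proof}

\subsection{Proofs of the tape lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:move}]
Let the tape have line $\Lambda$, center $o$, and anchor $a$. First assume the
stronger condition $p_j\notin\Span\pi(\Lambda)$. Let $\Pi$ be the plane through
$\Lambda$ and $e_j$. Then $\pi$ is injective on $\Span\Pi$. The center $o'$ of
$\Pi$ satisfies
\[
  \norm{\pi(o')}\le\norm{\pi(o)}<\min_\ell\norm{p_\ell},
\]
so $e_j\ne o'$. Identify $\Pi$ with $\mathbb C$, with $o'$ at $0$. Add a source
agent that observes feature $j$, and hence is at $e_j$. The starting points are
$e_j$ and the $O(n+1)$ occupied points in Definition~\ref{def:tape}. Join $e_j$
to five distinct occupied points of $\Lambda$. By \eqref{eq:foot}, $e_j$ then
holds at least three numbers, so the configuration is rich.

\emph{Decoding.} Read all starting points. For a written number $c$, let $z_t$
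be the points in Definition~\ref{def:tape}(iii). Compute
$t^2=(z-o)/(z_t-o)-1$ for each of them, and then
\[
  c=\frac{\tau^2(c+1)^2-\tau^2(c-1)^2}{4\tau^2}.
\]
From $\rho$ we obtain the coordinates of $v$. For $b,b'\in\Pi$ with computed
coordinates, we can compute
\[
  \norm{\pi(b-b')}^2/\nu=\kappa\,|b-b'|^2/|a-o|^2 .
\]
With \eqref{eq:pyth}, this gives both numbers in \eqref{eq:measure}. Evaluate
the given circuit, and compute the coordinates of $v':=(1-\mu)v+\mu e_j$.

\emph{Encoding.} Let $\Lambda'$ be the line through $o'$ and $v'$, or through
$o'$ and $e_j$ if $v'=o'$. Its center is $o'$, and it satisfies
Definition~\ref{def:tape}(i). Lemma~\ref{lem:aim} with $T=\emptyset$ gives an
anchor $a'\in\Lambda'\setminus\{o'\}$. Read $a'$, and compute the new $\rho$ and
$\kappa$.

Put $\tau=1/\sigma$. Let $T$ consist of $\pm1/t$ for all nonzero
$t\in\{\tau,\tau(c+1),\tau(c-1)\}$, where $c$ ranges over the numbers to be
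written. By Lemma~\ref{lem:field}, all of $T$ can be made known. A second use of
Lemma~\ref{lem:aim} gives a point $z\in\Lambda'$ that holds $T$. Then
\eqref{eq:product} constructs
\[
  zg(1/t)g(-1/t)=\frac{z}{1+t^2}.
\]
Finally, applying $F$ to two distinct points of $\Lambda'$ constructs $o'$. This
is the required tape. Lemma~\ref{lem:aim} was used only twice, so the cost is
$\poly(n+L)$, however the old tape was built.

\emph{The remaining case.} Suppose $p_j\in\Span\pi(\Lambda)$. This
two-dimensional space contains at most two of the $p_\ell$, since $k\ge4$. The
affine hyperplane $\{p\in\ty^\perp:\ip{p-\pi(o)}{\pi(o)}=0\}$ contains at most
$k-1$ of them. Since $d\ge k+2$, some $p_\ell$ lies in neither set. Apply the
first case with feature $\ell$, keeping the list and taking $\mu=0$.

Because $\ip{p_\ell-\pi(o)}{\pi(o)}\ne0$, the new center has
$\norm{\pi(o')}<\norm{\pi(o)}$, so $o'\notin\Lambda$. Thus $\Lambda$ and
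$\Lambda'$ are distinct lines through $v$, and $\pi$ is injective on their joint
span. Therefore
\[
  \Span\pi(\Lambda)\cap\Span\pi(\Lambda')=\R\pi(v).
\]
Since $p_j\notin\R\pi(v)$, we get $p_j\notin\Span\pi(\Lambda')$. The first case
now applies to $\Lambda'$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:init}]
Let $\Pi$ be the plane through $e_1,e_2,e_3$, with source agents at these three
points. We want $\pi$ to be injective on $\Pi$, the points $F(e_1,e_2)$ and
$F(e_1,e_3)$ to make $e_1$ hold two numbers with different absolute values, and
the center $o$ of $\Pi$ to satisfy $\norm{\pi(o)}<\min_\ell\norm{p_\ell}$. These
are open conditions on the table.

Any points $p_\ell\in\ty^\perp$ arise from the table $\tx_\ell=\ty+p_\ell$. The
conditions hold if $p_1,p_2,p_3$ are the points $1,g(1),g(2)$ of a plane through
the origin and all other $p_\ell$ are nonzero. Generic tables are dense, so some
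generic table satisfies them. On that table $\pi$ is injective on $\Span\Pi$.
Read $e_1$ and $e_2$. Since $\nu=\norm{\pi(e_1-e_2)}^2$, squared distances in
$\Pi$ divided by $\nu$ can be computed. Now apply the encoding step above with
$v'=e_1$.
\end{proof}

\section{Deferred proofs for logarithmic sketches}
\label{app:log}

This appendix proves Lemmas~\ref{lem:good} and~\ref{lem:rule} and
Theorem~\ref{thm:path}. We write $c_0$ for positive universal constants.

\subsection{Proof that sketched tables are good}

\begin{proof}[Proof of Lemma~\ref{lem:good}]
The matrix $(X,\mathbf y)$ has a density, and $S$ has full row rank almost
surely. So the table has a density. For $C_0$ large enough, each of the five
events below fails with probability at most $\delta/5$.

\emph{The sample.} By Hoeffding's inequality and $m\ge B^4k$, all empirical
second moments of $(x,y)$ are within $\eps/4$ of their means. Next we use the
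matrix Chernoff bound \citep{tropp}. For independent positive semidefinite
$d\times d$ matrices $Z_r$ of norm at most $R$, it gives
\[
  \norm{\textstyle\sum_rZ_r}_\op
  \le2\norm{\textstyle\sum_r\E Z_r}_\op+R\log(5d/\delta)
\]
with probability at least $1-\delta/5$. For $\widehat\Sigma:=X^\top X/m$ we have
$R=dB^2/m$. Hence
\[
  \norm{\widehat\Sigma}_\op
  \le\frac{2d}{\reff}+\frac{d\log(5d/\delta)}{k^2}
  \le\frac{4\eps^2d}{C_0k}.
\]

\emph{The sketch.} Condition on such a sample. The rows of $\sqrt k\,(\tX,\ty)$
are i.i.d.\ centered Gaussian vectors whose covariance is the empirical
second-moment matrix. By Bernstein's inequality, every Gram entry is within
$\eps/2$ of its mean, except with probability $2(d+1)^2e^{-c_0\eps^2k}$. This
gives (a).

The matrix $k\tX\tX^\top$ is distributed as
$\sum_j\lambda_j\gamma_j\gamma_j^\top$, where the $\lambda_j$ are the eigenvalues
of $\widehat\Sigma$ and the $\gamma_j$ are independent standard Gaussian vectors
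in $\R^k$. Here $|\sum_j\lambda_j-d|\le\eps d/4$ and
$\sum_j\lambda_j^2\le2d\norm{\widehat\Sigma}_\op$. For a unit vector $u$,
Bernstein's inequality gives
\[
  \Pr\Bigl[\,\Bigl|\sum_j\lambda_j\bigl(\ip{\gamma_j}{u}^2-1\bigr)\Bigr|
  >\frac{\eps d}4\Bigr]
  \le2\exp\bigl(-c_0\eps^2d/\norm{\widehat\Sigma}_\op\bigr)
  \le2e^{-c_0C_0k/4}.
\]
Take a union bound over a $1/4$-net of size at most $9^k$. The norm of a
symmetric matrix is at most twice its largest absolute quadratic form on the net.
This gives (b).

For (c), suppose first that column $\ell$ of $X/\sqrt m$ is at distance less than
$1/2$ from $\R\mathbf y$. Then the entrywise bounds above show that the squared
cosine between $\tx_\ell$ and $\ty$ is at least $1/4$. Otherwise, given $\ty$,
the variable $\ip{\tx_\ell}{\ty}/\norm{\ty}$ is Gaussian with variance at least
$1/(4k)$. Its absolute value is below $2e^{-k/2}$ with probability at most
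$4\sqrt k\,e^{-k/2}$. A union bound over $\ell$ and $\norm{\tx_\ell}^2\le2$ give
(c).
\end{proof}

\subsection{Construction of the rule}

\begin{proof}[Proof of Lemma~\ref{lem:rule}]
The rule has three stages. It is defined on every generic table, and the
estimates use that the table is $\eps$-good.

\emph{Recovering the scale.} Column $\tx_\ell$ is parallel to $\ty+p_\ell$, but
$G$ does not determine $\norm{\ty}^2/\nu$. We estimate the missing scale by the
iteration
\[
  \tau_0:=\sum_\ell\norm{p_\ell}^2,\qquad
  \tau_{n+1}:=\frac dk\Bigl(\sum_\ell\frac1{\tau_n+\norm{p_\ell}^2}\Bigr)^{-1}.
\]
Each $\tau_n/\nu$ is positive and is a rational function of $G$. Let
$t_n:=\tau_n/\norm{\ty}^2$. Let
$c_\ell:=\norm{\ty}^2/(\norm{\ty}^2+\norm{p_\ell}^2)$, which is the squared
cosine between $\tx_\ell$ and $\ty$. Then
\[
  t_{n+1}=\frac1{h(t_n)},\qquad
  h(t):=\frac kd\sum_\ell\frac{c_\ell}{1+(t-1)c_\ell}.
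\]
By (a) and (b), $h(1)=1+O(\eps)$.

If $c_\ell>1/10$, then (a) gives $(\E x_\ell y)^2>1/20$. Since
$\sum_\ell(\E x_\ell y)^2\le\norm{\Sigma}_\op\le\eps^2d/k$, there are at most
$20\eps^2d/k$ such indices. For $t\ge1/2$, they contribute at most $40\eps^2$ to
$h(t)$. Bounding the denominators of the other terms gives
\[
  \frac{1-O(\eps)}{1+(t-1)_+/10}\le h(t)\le\frac{1+O(\eps)}{1-(1-t)_+/10}
  \qquad(t\ge1/2).
\]
So $t_n\ge1/2$ implies $t_{n+1}\ge1/2$ and
$|t_{n+1}-1|\le|t_n-1|/5+O(\eps)$. The initial value
$t_0=\sum_\ell(1/c_\ell-1)$ is at least $9$, and by (c) it is at most $de^k$.
After a fixed number $n=O(k+\log(d/\eps))$ of iterations, $t_n=1+O(\eps)$.

Let $U$ be the linear map that multiplies $\ty$ by $\sqrt{t_n}$ and fixes
$\ty^\perp$. Put $y':=U\ty$, $x'_\ell:=U\tx_\ell$, and $X':=U\tX$. Then
$\norm{y'}^2=\tau_n$, and $x'_\ell$ is parallel to $y'+p_\ell$. Let $P_\ell$ be
the orthogonal projection onto this direction, and let $H:=\sum_\ell P_\ell$.
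Since $\norm{U-I}_\op=O(\eps)$, the squared norms of $y'$ and of all $x'_\ell$
lie in $[1/2,2]$. For a universal $C_1$ and all $\beta$, conditions (a) and (b)
give
\begin{equation}
\label{eq:uniform}
  \bigl|\norm{X'\beta-y'}^2-\Risk(\beta)\bigr|
  \le C_1\eps\bigl(1+\norm{\beta}_1^2\bigr),
  \qquad
  H\succeq\frac d{4k}I .
\end{equation}

\emph{A penalized fit.} Fix $\lambda\in[2C_1\eps,4C_1\eps]$ with $1/\lambda$ an
integer. For $\theta$ in the probability simplex of $\R^d$, let
\[
  r(\theta):=\Bigl(I+\lambda^{-1}\sum_\ell\theta_\ell P_\ell\Bigr)^{-1}y',
  \qquad
  \Phi(\theta):=\ip{y'}{r(\theta)} .
\]
The normal equations of ridge regression give
\[
  \Phi(\theta)=\min_\beta\Bigl\{\norm{X'\beta-y'}^2
  +\lambda\sum_\ell\frac{\beta_\ell^2\norm{x'_\ell}^2}{\theta_\ell}\Bigr\},
\]
where $\theta_\ell=0$ forces $\beta_\ell=0$. The minimizer satisfies
$\beta_\ell x'_\ell=\lambda^{-1}\theta_\ell P_\ell r(\theta)$, and its residual
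is $r(\theta)$. By Cauchy--Schwarz, the sum in the penalty is at least
$(\sum_\ell|\beta_\ell|\norm{x'_\ell})^2$, with equality for a suitable $\theta$.
This square lies between $\norm{\beta}_1^2/2$ and $2\norm{\beta}_1^2$.

The function $\Phi$ is convex, and
$-\partial_\ell\Phi(\theta)=\lambda^{-1}\norm{y'}^2u_\ell(\theta)$, where
\[
  u_\ell(\theta):=\norm{P_\ell r(\theta)}^2/\norm{y'}^2\in[0,1].
\]
Start from the uniform $\theta$. For $N=\lceil\lambda^{-4}\log d\rceil$ rounds,
multiply each $\theta_\ell$ by $1+\lambda^2u_\ell(\theta)$ and renormalize. For
gains in $[0,1]$ and a step size $\eta\le1/2$, multiplicative weights has average
regret at most $\eta+\log d/(\eta N)$ \citep{arora}. Here this is at most
$2\lambda^2$. By convexity, the average iterate $\bar\theta$ satisfies
$\Phi(\bar\theta)\le\min_\theta\Phi(\theta)+4\lambda$.

Let $\beta^{(1)}$ be the ridge minimizer at $\bar\theta$, and let
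$r:=r(\bar\theta)$. Its penalty is at least $C_1\eps\norm{\beta^{(1)}}_1^2$.
Using \eqref{eq:uniform} twice, we get for every $\beta$
\begin{equation}
\label{eq:lasso}
\begin{aligned}
  \Risk(\beta^{(1)})
  &\le\Phi(\bar\theta)+C_1\eps
  \le\norm{X'\beta-y'}^2+2\lambda\norm{\beta}_1^2+O(\eps)\\
  &\le\Risk(\beta)+O(\eps)\bigl(1+\norm{\beta}_1^2\bigr).
\end{aligned}
\end{equation}
Taking $\beta=0$ shows that $\Risk(\beta^{(1)})\le2$.

\emph{Interpolating the residual.} Define $\beta^{(2)}$ by
$\beta^{(2)}_\ell x'_\ell=P_\ell H^{-1}r$. Then $X'\beta^{(2)}=r$, and
\[
  \norm{\beta^{(2)}}_2^2
  \le2\sum_\ell\norm{P_\ell H^{-1}r}^2
  =2\ip{r}{H^{-1}r}\le\frac{16k}{d}.
\]
Hence $\E(x^\top\beta^{(2)})^2\le16\eps^2$. By the triangle inequality in $L^2$,
\[
  \Risk(\beta^{(1)}+\beta^{(2)})\le\Risk(\beta^{(1)})+O(\eps).
\]
Together with \eqref{eq:lasso}, this is the claimed bound.

It remains to check that this defines a rational interpolation rule. The sum
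$\beta^{(1)}+\beta^{(2)}$ interpolates $(X',y')$, and hence also $(\tX,\ty)$. So
it equals $\beta(w)$ for some $w\in\cA$ with $\pi(w)=0$, determined by
\[
  w_\ell\,(y'+p_\ell)=P_\ell\bigl(\lambda^{-1}\bar\theta_\ell\,r+H^{-1}r\bigr).
\]
Work in the basis $y',p_1,\ldots,p_{k-1}$ of $\R^k$. Its Gram matrix divided by
$\nu$ has entries $\tau_n/\nu$, $0$, and $G_{j\ell}$. The coordinates of each
$p_\ell$ follow from $G$ by solving a linear system. Every later operation uses
only these coordinates, ratios of inner products, and inverses of positive
definite operators. So $w$ is computed from $G$ by a circuit of size
$\poly(d,1/\eps)$.
\end{proof}

\subsection{Proof of the lower bound for paths}
\label{app:path}

\begin{proof}[Proof of Theorem~\ref{thm:path}]
For $y=x_j+\xi$, the benchmark is $e_j$, and the excess risk of $\beta$ is
$\norm{\beta-e_j}_2^2$. It suffices to show that the output has coefficient at
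most $1/2$ on feature $j$. If some feature never appears on the path, take it as
$j$. Otherwise let $j$ be the feature whose first appearance is latest.

Since $m\ge Ck$, the standard singular-value bound for Gaussian matrices shows
that, with probability at least $0.99$, all eigenvalues of $SS^\top/m$ lie in
$[1/(2k),2/k]$. Condition on such an $S$. The columns $\tx_1,\ldots,\tx_d$ and
the sketched noise $\widetilde\xi$ are then i.i.d.\ and log-concave, with
$\E\norm{\tx_\ell}^2\le2$. A log-concave density on $\R$ is at most the
reciprocal of its standard deviation. So for each unit vector $u$, the variable
$\ip{\tx_\ell}{u}$ has density at most $\sqrt{2k}$.

\emph{Pairs of columns are not too degenerate.} With probability $1-O(1/d)$, all
of the following hold. Every $\tx_\ell$ and $\widetilde\xi$ has norm at most $d$.
Both $\ty$ and $\widetilde\xi$ have norm at least $d^{-3}$. Each $\tx_\ell$ with
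$\ell\ne j$ is at distance at least $d^{-3}$ from $\R\ty$, and $\tx_j$ is at
distance at least $d^{-3}$ from $\R\widetilde\xi$. The upper bounds follow from
Markov's inequality. The lower bounds follow from independence, the density
bound, and $2\le k\le d$.

The pairs $(\ty,\tx_j)$ and $(\widetilde\xi,\tx_j)$ span parallelograms of equal
area. So for every $\ell$, the singular values of $[\,\ty\ \ \tx_\ell\,]$ are at
most $3d$ and have product at least $d^{-6}$. They therefore lie in $[1/K,K]$,
where $K:=3d^7$.

\emph{The residual is tiny before feature $j$ appears.} Let $u_t:=\tX\beta_t$ be
the message of the $t$th agent, with $u_0=0$, and let $r_t:=\ty-u_t$. By the
Pythagorean identity,
\[
  \norm{r_{t-1}}^2=\norm{r_t}^2+\norm{u_t-u_{t-1}}^2 .
\]
Suppose agent $t$ is the first to observe a feature $\ell\ne j$. Then $\tx_\ell$
is independent of $\ty$ and of all columns observed earlier, and
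\[
  \norm{r_t}^2\le\norm{r_{t-1}}^2-\ip{\tx_\ell}{r_{t-1}}^2/\norm{\tx_\ell}^2 .
\]
With conditional probability at least $1/2$, both $\norm{\tx_\ell}^2\le8$ and
$|\ip{\tx_\ell}{r_{t-1}}|\ge\norm{r_{t-1}}/(12\sqrt k)$. In that case the squared
residual shrinks by a factor $1-1/(1152k)$. There are $d-1$ such agents before
feature $j$ appears. By Azuma's inequality, at least a quarter of them succeed,
except with probability $e^{-(d-1)/8}$. Just before feature $j$ appears, and at
all later times, the residual then has norm at most
\[
  \eta:=Ke^{-c_0d/k}.
\]
For $C$ large enough, the assumption on $k$ gives $2K\eta D\le1/4$.

\emph{Later agents barely change the coefficients.} From then on, an agent with
no feature copies its parent. An agent with feature $\ell$ has
$\beta_t=(1+\alpha_t)\beta_{t-1}+\gamma_te_\ell$, where
\[
  \norm{\alpha_tu_{t-1}+\gamma_t\tx_\ell}=\norm{u_t-u_{t-1}}\le\eta .
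\]
The smallest singular value of $[\,u_{t-1}\ \ \tx_\ell\,]$ is at least
$1/K-\eta\ge1/(2K)$. Thus $|\alpha_t|,|\gamma_t|\le2K\eta$. The coefficient on
feature $j$ starts at zero, so at the output its absolute value is at most
\[
  2K\eta D\,(1+2K\eta)^D\le\tfrac14e^{1/4}<\tfrac12 .
\]
The assumption on $k$ also forces $d$ to be large when $C$ is large, so the total
failure probability is below $0.1$.
\end{proof}

\end{document}
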